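# Two Models Can Be Exponentially Better than One in Policy Optimization by Back-propagating through Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-propagation through a learned environment can use one differentiable model for both passes. It can also use a prediction model for the forward pass and a separate gradient model for the backward pass. We prove that, in stochastic environments, the second design can be exponentially better than every accurate instance of the first.

Suppose the transition law is differentiable and $L$-Lipschitz in the 2-Wasserstein distance, with $L<1$. Then some pair of models gives unbiased gradients of a terminal reward, with variance bounded uniformly in the horizon $H$, for all 1-Lipschitz policies and rewards. In contrast, for every $L>0$ there is a smooth environment on the sphere in which every exact differentiable simulator, even one with memory, has a gradient second moment exponential in $H$ at some policy parameter.

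For Markov single models we prove three more results. In a contractive environment on the circle, uniform prediction error $\epsilon$ costs a worst-case second moment of $\Theta(1/\epsilon)^H$. For Gaussian transitions, one model suffices when $L<1/\sqrt2$, and this constant is sharp. Finally, for suitable feedback gains, an exponential gap occurs in an open dense set of smooth action-driven environments on tori.

## 1 Introduction

A differentiable environment model lets one compute policy gradients by the chain rule (Heess et al., 2015; Clavera et al., 2020). Li et al. (2022) bounded the bias of this estimator by the prediction error and the gradient error of the model. They then proposed to generate rollouts with one model and to differentiate them with another. In their ablations, this design outperformed a single model trained for both purposes.

This leaves open whether the second model is ever necessary. One might expect that a large enough model, trained on enough data, could do both jobs. For deterministic dynamics this is correct, since the true transition map does both.

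We show that it is false for stochastic dynamics. A single model must attach to each noise value one smooth map, defined on all states and actions at once. A gradient model only has to describe how the transition law moves near the current input. The first requirement can force large derivatives at every step, and their effect multiplies over the horizon.

Our main contributions are as follows.

1. We identify what two models can achieve. The smallest one-step amplification of an exact pair equals the Wasserstein Lipschitz constant $L$ of the environment (Theorem 1).
2. We construct an environment, with $L$ arbitrarily small, in which every exact differentiable simulator has exponentially growing gradients under a fixed feedback law (Theorem 2).
3. For Markov single models, we determine the worst-case price of uniform prediction accuracy (Theorem 3) and the sharp threshold for Gaussian transitions (Theorem 4). We also show that the gap is generic among smooth action-driven environments on tori (Theorem 5).

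These results concern what models can represent, so the lower bounds hold for any capacity, loss and amount of data. They do not explain the experiments of Li et al., whose environments are deterministic.

## 2 Preliminaries

**Environment:** Each of the spaces $\mathcal S$ and $\mathcal A$ is a closed convex Euclidean set with nonempty interior, a flat torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, or a unit sphere $\mathbb S^n$. Their dimensions are $d$ and $m$. For $x=(s,a)$, the next state has law $P_x$, and we write $Pu(x)=\int u\,dP_x$. Distances are intrinsic. On $\mathcal S\times\mathcal A$ we use the maximum of the two distances, with tangent norm $\|v\|=\max(|v_s|,|v_a|)$.

**Assumption 1.** *Each $P_x$ has a finite second moment. The function $Pu$ is $C^1$ for every test function $u$, meaning every $C^1$ function with bounded gradient. Moreover,*
$$L:=\sup_{x\ne x'}\frac{W_2(P_x,P_{x'})}{\operatorname{dist}(x,x')}<\infty .$$

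**Tasks:** A task consists of an initial state, policies $a_t=\pi_t(s_t,\phi)$ with a scalar parameter $\phi$, and a reward $r$. These functions are $C^1$ with bounded first derivatives. The objective is $J(\phi)=\mathbb E\,r(s_H)$. A discounted return is a weighted sum of such objectives, and a vector parameter is treated one direction at a time. The task is *admissible* if $\|\partial_s\pi_t\|_{\rm op}$, $|\partial_\phi\pi_t|$ and $|\nabla r|$ are at most 1.

**Policy Gradient Calculated Using Models:** A *pair* consists of a measurable prediction model $F(x,\xi)\in\mathcal S$ and a measurable gradient model $G(x,\xi)=(G_s,G_a)$. The latter maps tangent vectors at $x$ linearly to tangent vectors at $F(x,\xi)$. With independent noises $\xi_t$ and $\dot s_0=0$, back-propagation computes
$$s_{t+1}=F(x_t,\xi_t),\qquad \dot s_{t+1}=G(x_t,\xi_t)\big(\dot s_t,\ \partial_s\pi_t\,\dot s_t+\partial_\phi\pi_t\big),\qquad \hat g=\langle\nabla r(s_H),\dot s_H\rangle. \tag{1}$$

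A *single model* is a pair in which $F(\cdot,\xi)$ is $C^1$ and $G=D_xF$. Single models are Markov by definition. Unlike the implementation of Li et al., we allow $G$ to depend on the sampled noise.

**Notations:** The *prediction error* of a pair is $\sup_xW_1(\operatorname{Law}F(x,\xi),P_x)$. Since $W_1$ is an infimum over couplings, this is at most the error $\epsilon_f$ of Li et al. A pair is *exact* if its prediction error is zero and
$$D(Pu)(x)\,v=\mathbb E\,\langle\nabla u(F(x,\xi)),\,G(x,\xi)v\rangle \tag{2}$$
for all $x$, $v$ and test functions $u$. The *amplification* of a pair and its worst-case second moment are
$$\lambda=\sup_{x,\ \|v\|\le1}\big(\mathbb E|G(x,\xi)v|^2\big)^{1/2},\qquad V_H=\sup_{\text{admissible tasks},\ \phi}\mathbb E\,\hat g^2 .$$
Integrals over spheres and tori use the uniform probability measure. The positive constants $c,C$ may change from line to line and never depend on $H$, $\epsilon$ or the model.

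## 3 Related Work

**Back-propagating through the model:** Exploding pathwise gradients are studied by Parmas et al. (2018) and Suh et al. (2022). Zhang et al. (2023) bound the variance by powers of the model's Lipschitz constant and propose spectral normalization. These works analyze a given simulator or model. Our lower bounds hold for all sufficiently accurate models at once, in environments whose true gradients are bounded.

**Separating the two passes:** Besides Li et al. (2022), Amigo et al. (2026) use different forward and backward models. For a single sampling step, Jankowiak & Obermeyer (2018) and Figurnov et al. (2018) compute pathwise derivatives without differentiating the sampler. The former identify (2) with the continuity equation and derive the optimal-transport solution for Gaussians. Theorem 1 applies this idea over many steps, using standard Wasserstein calculus (Ambrosio et al., 2008).

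**Representing transition laws by random maps:** Jost et al. (2016) give obstructions to regular representations. The closest work is Lavenant (2019; 2024). He shows that the continuity equation can have strictly lower energy than every random map, using a two-valued square root and an integrability obstruction. Our circle example and curvature argument build on these two ideas. Those results concern one step, whereas ours concern growth over the horizon and approximate models.

**Other ideas we use:** Degree forces derivative growth in deterministic dynamics (Misiurewicz & Przytycki, 1977), and topology obstructs moment stability of stochastic flows (Elworthy & Rosenberg, 1996). Theorem 3(c) uses randomly shifted grids, as in Indyk & Thaper (2003). Theorem 4(a) is the known comparison between the Bures and Hellinger matrix metrics (cf. Araki & Yamagami, 1981).

## 4 One Model versus Two Models

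We first describe what two models achieve and then give the lower bounds for one. All proofs are in Appendix A.

### 4.1 The Guarantee for Two Models

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) There is an exact pair with amplification $L$, and no exact pair has smaller amplification.*

*(b) Every pair satisfies $V_H\le(\lambda+\dots+\lambda^H)^2$. Every exact pair with $\lambda<\infty$ satisfies $\mathbb E\hat g=J'(\phi)$ for all tasks.*

*In particular, if $L<1$, one pair is unbiased for all tasks and has $V_H\le L^2/(1-L)^2$ for all $H$.*

**Remark:** When $L<1$, the theorem also bounds $|J'|$ on admissible tasks. An exponential lower bound on $\mathbb E\hat g^2$ is then an exponential lower bound on the mean squared error. Averaging $n$ independent rollouts reduces that error by at most a factor $n$.

### 4.2 An Environment with No Stable Differentiable Simulator

The next result is not limited to Markov models. The simulator may have latent memory, draw all its noise in advance, and be tailored to the policy.

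**Theorem 2.** *For every $L_0>0$ and integer $k\ge2$, there are $\delta_0>0$ and an environment on $\mathcal S=\mathcal A=\mathbb S^2$, with a $C^\infty$ transition density and $L\le L_0$, such that the following holds for every $H$.*

*Consider the policy $a_0=\phi\in\mathbb S^2$ and $a_t=s_t$ for $t\ge1$. Let $\phi\mapsto(s_1,\dots,s_H)\in(\mathbb S^2)^H$ be any random $C^1$ map. Suppose that, for each $\phi$, its value can be coupled with a true trajectory so that corresponding states are almost surely within distance $\delta_0$. Then, almost surely,*
$$\int_{\mathbb S^2}|D_\phi s_H|_F^2\,d\phi\ \ge\ 2k^H .$$

**Remark:** The hypothesis holds for every simulator with the correct trajectory law. There are two parameter directions and three coordinate rewards, so $\mathbb E\hat g^2\ge k^H/3$ for some $\phi$, direction and reward. On the same task, the pair of Theorem 1 is unbiased and has $\mathbb E\hat g^2\le L_0^{2H}$, because $\phi$ enters only at the first step.

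### 4.3 The Price of Prediction Accuracy

A single model can try to avoid large derivatives by occasionally making a wrong prediction. We now measure how much this helps.

The *circle environment* has $\mathcal S=\mathcal A=\mathbb T$ and
$$s'=a/2+Z \pmod 1 .$$
Here $Z$ is uniform on the points of $\mathbb T$ at distance at least $\tau=1/100$ from $\{0,1/2\}$. Although $a/2$ is defined only modulo $1/2$, the law of $s'$ is well defined. Exact sampling and the constant gradient model $G=(0,1/2)$ form an exact pair with $V_H\le1$.

**Theorem 3.** *In the circle environment, let $\epsilon>0$ be sufficiently small. Every single model with prediction error at most $\epsilon$ satisfies (a) and (b).*

*(a) Under the fixed policy $a_0=\phi$ and $a_t=s_t$ for $t\ge1$, every arc $I$ of length $1/400$ has*
$$\int_I\mathbb E\,\dot s_H^2\,d\phi\ \ge\ c\,(c/\epsilon)^{\lfloor H/3\rfloor}.$$

*(b) $V_H\ge(c/\epsilon)^H$. Feedback laws of the form $a_t=\pm s_t+b_t$ suffice for this bound.*

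*(c) Conversely, take any environment satisfying Assumption 1, with $\mathcal A$ compact and $\mathcal S$ a torus or a compact convex set. For $0<\epsilon\le L$, it has a single model with prediction error at most $\epsilon$ and $\lambda^2\le CL^3/\epsilon$. The constant $C$ depends only on the two spaces.*

**Remark:** By (b), (c) and Theorem 1(b), the best $\epsilon$-accurate single model of the circle environment has $V_H=\Theta(1/\epsilon)^H$. Better predictions therefore force worse gradients. By (a), exponential growth persists even if the model is trained for one known policy.

**Remark:** Adding wrapped Gaussian noise of standard deviation $\epsilon$ makes the transition density smooth and positive, and $G=(0,1/2)$ stays exact. An $\epsilon$-accurate model of this environment is $2\epsilon$-accurate for the original one. So (a) and (b) still hold with a smaller $c$.

### 4.4 Gaussian and Generic Environments

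The previous examples use regions that the next state almost never visits. The gap also appears without them.

**Theorem 4.** *Consider environments satisfying Assumption 1 with $\mathcal S=\mathbb R^d$ and $P_x=\mathcal N(\mu(x),\Sigma(x))$, where $\mu$ and $\Sigma\succ0$ are $C^1$.*

*(a) The single model $\mu(x)+\Sigma(x)^{1/2}\xi$, with $\xi$ standard Gaussian, is exact and has $\lambda\le\sqrt2L$. Hence $\sup_HV_H<\infty$ if $L<1/\sqrt2$.*

*(b) For every $L_0>1/\sqrt2$, there are an integer $m$, such an environment with $\mathcal S=\mathbb R^{m+1}$, $\mathcal A=\mathbb S^m$ and $L\le L_0$, and constants $\epsilon_0>0$, $\Lambda>1$ with the following property. Every single model with prediction error at most $\epsilon_0$ has $V_H\ge c\Lambda^H$.*

**Remark:** Over Gaussian environments of all dimensions, the contraction threshold is thus $1/\sqrt2$ for Markov single models, while two models handle every $L<1$.

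The last result averages over tasks. Let $\mathcal A$ be a sphere or a torus. A random feedback law $\pi:\mathcal S\to\mathcal A$ is *isotropic with gain $K$* if, for every state $s$ and tangent vector $v$,

- $\pi(s)$ is uniform on $\mathcal A$, and
- given $\pi(s)$, the vector $D\pi(s)v$ has mean zero and covariance $K^2|v|^2I_m/m$.

In an *isotropic task with gain $K$*, the first action is uniform and moves with $\phi$ at unit speed in a uniform direction. Later actions come from independent isotropic feedback laws with gain $K$. The reward is a uniformly chosen coordinate of a fixed isometric embedding $\mathcal S\subset\mathbb R^N$.

**Theorem 5.** *Let $\mathcal S=\mathbb T^d$ and $\mathcal A=\mathbb T^m$ with $d,m\ge2$. Consider action-driven environments, meaning those with a smooth positive transition density $p(a,s')$ independent of $s$. An open dense set of them, in the $C^\infty$ topology, has the following property.*

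*There are $\epsilon_0>0$ and a nonempty open interval of gains $K$ such that, averaged over an isotropic task with gain $K$, $\mathbb E\hat g^2$ decays exponentially in $H$ for some exact pair. It grows exponentially in $H$ for every single model with prediction error at most $\epsilon_0$.*

## 5 Conclusions and Future Work

In some stochastic environments, accurate and stable back-propagation requires a backward pass that is not the derivative of the forward pass. Wasserstein contraction is enough for two models, while no positive contraction constant is enough in general for one.

Our lower bounds concern the pathwise estimator and its averages. They do not cover clipped or likelihood-ratio estimators. Theorems 3–5 concern Markov models that are accurate at all inputs. We do not know the optimal exponent of $\epsilon$ for a fixed policy, or the number of transitions needed to learn the gradient model of Theorem 1.

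## A Proofs of the Theorems

We first state five lemmas, which are proved in Section A.6.

**Lemma 1.** *For a pair, put $\mathcal E=\inf_s\frac1m\int_{\mathcal A}\mathbb E|G_a(s,a,\xi)|_F^2\,da$. An isotropic task with gain $K$ satisfies*
$$\mathbb E\hat g^2\ge\mathcal E\,(K^2\mathcal E)^{H-1}/N .$$
*Equality holds if the pair does not depend on $s$ and $G_s=0$.*

**Lemma 2.** *Smooth isotropic feedback laws exist in the following cases.*

1. *For $\mathcal S=\mathcal A=\mathbb T$, with $K=1$ and Lipschitz constant 1.*
2. *For $\mathcal S=\mathbb R^{m+1}$ and $\mathcal A=\mathbb S^m$, with $K^2$ arbitrarily close to $m/(m+1)$ and Lipschitz constant at most 1.*
3. *For $\mathcal S=\mathbb T^d$ and $\mathcal A=\mathbb T^m$, with any $K>0$.*

In the circle environment, write $P_a$ for the transition law and $\rho(a,y)$ for the distance from $y$ to $\{a/2,\,a/2+1/2\}$. This function is 1-Lipschitz in $y$ and $\frac12$-Lipschitz in $a$. The law $P_a$ is supported on $\{\rho\ge\tau\}$. Call a closed arc *short* if its length is $h=\tau/4$, and put
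$$\Gamma(I)=\{y:\rho(a,y)\le\tau\text{ for some }a\in I\}.$$
For continuous $f:\mathbb T\to\mathbb T$, the map $a\mapsto2f(a)-a$ has odd degree and is therefore onto. Hence
$$\rho(a,f(a))=0\quad\text{for some }a. \tag{3}$$

**Lemma 3.** *Let $f:\mathbb T\to\mathbb T$ be a random $C^1$ map with $W_1(\operatorname{Law}f(a),P_a)\le\epsilon$ for all $a$, where $\epsilon$ is sufficiently small. For measurable $M:\mathbb T\to[0,\infty]$, define*
$$M^+(a)=\mathbb E\big[f'(a)^2M(f(a))\big],\qquad \ell(I)=\int_I\sqrt M,\qquad \ell^+(I)=\int_I\sqrt{M^+}.$$
*Let $B$ be the infimum of $\ell$ over short arcs. Every short arc $I$ satisfies at least one of*
$$\ell^+(I)\ge c\,\epsilon^{-1/2}B,\qquad\qquad \ell^+(I)\ge c\,\ell(\mathbb T\setminus\Gamma(I)).$$
*At least one short arc satisfies the first inequality. The constant $c$ is absolute.*

**Lemma 4.** *Let $m\ge2$, let $X:\mathbb S^m\to\mathbb R^{m+1}$ be Lipschitz, and let $\beta=\|\langle X(a),a\rangle\|_{L^2}$. Then*
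$$\|DX\|_{L^2}^2\ge2\|X\|_{L^2}^2-4\sqrt{m+1}\,\beta\,\|X\|_{L^2}.$$

For an action-driven density $p(a,y)$, write $\partial_j$ for the derivative in $a_j$ and $\nabla$ for the gradient in $y$. Let $u_j(a,\cdot)$ be the mean-zero solution of the elliptic equation
$$\partial_jp+\operatorname{div}(p\nabla u_j)=0. \tag{4}$$
It is smooth in $(a,y)$. Define $w_j=\nabla u_j$ and
$$\mathcal E_*=\frac1m\sum_j\iint|w_j|^2p,\qquad \Omega=\partial_1w_2-\partial_2w_1+(w_1\cdot\nabla)w_2-(w_2\cdot\nabla)w_1 .$$

**Lemma 5.** *If $\Omega\not\equiv0$, there are $c_0,\epsilon_0>0$ such that every single model with prediction error at most $\epsilon_0$ has $\mathcal E\ge\mathcal E_*+c_0$.*

### A.1 Proof of Theorem 1

The gradient model is the Riesz representative of the derivative of the transition law.

**Part (a).** Move $x$ along a curve $x_t$ with initial velocity $v$. Let $(Y,Y_t)$ be an optimal coupling of $P_x$ and $P_{x_t}$, and put $R_t=\operatorname{dist}(Y,Y_t)$. For a test function $u$,
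$$|Pu(x_t)-Pu(x)|\le\|R_t\|_{L^2}\,\Big\|\sup_{\operatorname{dist}(y,Y)\le R_t}|\nabla u(y)|\Big\|_{L^2}.$$
Divide by $t$ and let $t\to0$. Since $\nabla u$ is bounded and continuous,
$$|D(Pu)(x)v|\le L\|v\|\,\|\nabla u\|_{L^2(P_x)}. \tag{5}$$

So the closure of the gradients in $L^2(P_x)$ contains a unique field $w_{x,v}$ with $D(Pu)(x)v=\int\langle\nabla u,w_{x,v}\rangle\,dP_x$. It is linear in $v$ and has norm at most $L\|v\|$.

The projections of $w_{x,v}$ on finite spans of a countable dense family of gradients are measurable in $x$ and converge in $L^2(P_x)$. Hence it has a jointly measurable version. Take any measurable sampler $F$ of $P_x$ and set $Gv=w_{x,v}(F)$. This pair is exact and has $\lambda\le L$.

Conversely, take an exact pair and a unit-speed geodesic $x_t$. By (2), the laws $P_{x_t}$ solve the continuity equation with velocity $\mathbb E[G\dot x_t\mid F=y]$, whose $L^2$ norm is at most $\lambda$.

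The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), applied in $\mathbb R^N\supset\mathcal S$, states that such a weakly continuous solution consists of the marginals of a random integral curve of its velocity. This curve stays in $\mathcal S$, and its length up to time $t$ has $L^2$ norm at most $\lambda t$. Thus $W_2(P_{x_0},P_{x_t})\le\lambda t$, so $L\le\lambda$.

**Part (b).** For an admissible task, (1) gives $\|\dot s_{t+1}\|_{L^2}\le\lambda(\|\dot s_t\|_{L^2}+1)$. This proves the bound on $V_H$.

For unbiasedness, let $U_H=r$ and $U_t(s,\phi)=P[U_{t+1}(\cdot,\phi)](s,\pi_t(s,\phi))$. We claim that each $U_t$ is $C^1$ with bounded gradient. Assume this for $U_{t+1}$, and consider $(x,\phi)\mapsto P[U_{t+1}(\cdot,\phi)](x)$.

- Its $\phi$-derivative is $P[\partial_\phi U_{t+1}]$, which is bounded and continuous.
- Its $x$-derivative is bounded by (5) and is continuous in $x$ by Assumption 1. By (5) and tightness, it is also continuous in $\phi$, locally uniformly in $x$.

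The claim follows by induction. The chain rule and (2) now show that $\langle\nabla_sU_t(s_t,\phi),\dot s_t\rangle+\partial_\phi U_t(s_t,\phi)$ is a martingale. It equals $J'(\phi)$ at $t=0$ and $\hat g$ at $t=H$. ∎

### A.2 Proof of Theorem 2

The next state will be almost uniform, except for a small hole whose position depends on the action. Moving the hole moves very little mass. Avoiding it continuously, however, forces a large degree.

**The environment.** Let $\Phi:\mathbb S^2\to\mathbb S^2$ be smooth of degree $k$, such as $z\mapsto z^k$ on the Riemann sphere. Let $\zeta$ be smooth with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. For small $\delta$, let the transition density be
$$p(a,y)\propto\zeta\big(\operatorname{dist}(y,\Phi(a))/\delta\big).$$
It is smooth, and its normalizing constant does not depend on $a$.

**The constant $L$ is small.** Let the center $o=\Phi(a)$ move with velocity $\dot o$. Put $\omega=o\times\dot o$ and $\psi(y)=\langle\omega,y\rangle$. The density is carried by the rotation field $\omega\times y=\nabla\psi\times y$, and $\psi(o)=0$.

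Choose a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to 1 within distance $2\delta$ of $o$ and to 0 beyond $3\delta$, with $|\nabla\chi|\le2/\delta$. The field
$$w=\nabla(\chi\psi)\times y$$
is divergence-free and agrees with the rotation wherever $\nabla p\ne0$. Hence $\dot p+\operatorname{div}(pw)=0$, so $w$ defines an exact pair.

We have $|w|\le7|\dot o|$, and $w$ vanishes outside a set of probability $C\delta^2$. The converse argument in Section A.1 gives $L\le C\delta\operatorname{Lip}(\Phi)$. Fix $\delta$ so that this is at most $L_0$.

**Every simulator expands.** Put $\delta_0=\delta/(2+2\operatorname{Lip}\Phi)$. True trajectories satisfy $\operatorname{dist}(s_{t+1},\Phi(a_t))\ge\delta$. So, for each $\phi$, simulated trajectories almost surely satisfy
$$\operatorname{dist}\big(s_{t+1}(\phi),\Phi(a_t(\phi))\big)\ge\delta/2\qquad(0\le t<H).$$
Almost surely this holds on a countable dense set of $\phi$, and hence for all $\phi$ by continuity.

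Two maps into a sphere that never coincide are homotopic once one of them is negated. Explicitly, normalize $(1-\theta)s_{t+1}-\theta\,\Phi\circ a_t$ for $\theta\in[0,1]$. Therefore $\deg s_{t+1}=-k\deg a_t$. Since $a_0$ is the identity, $|\deg s_H|=k^H$. Finally,
$$\int|D_\phi s_H|_F^2\ \ge\ 2\int|\det D_\phi s_H|\ \ge\ 2|\deg s_H|=2k^H. \qquad∎$$

### A.3 Proof of Theorem 3

By (3), every sample map must cross a gap in the support. Accuracy makes the crossing rare at each input, so the crossing must be fast.

**Part (a).** The state $s_H$ is a composition of independent random maps: first $\phi\mapsto F(s_0,\phi,\xi_0)$, and then the maps $s\mapsto F(s,s,\xi_t)$. Each satisfies the hypothesis of Lemma 3.

Let $M_n$ be the expected squared derivative of the composition of the last $n$ maps. Then $M_0=1$ and $M_{n+1}=M_n^+$. Define $\ell_n$ and $B_n$ from $M_n$ as in Lemma 3, so that $B_0=h$.

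For every short $I$, the set $\mathbb T\setminus\Gamma(I)$ contains an arc of length $0.47$. Lemma 3 therefore gives $B_{n+1}\ge cB_n$. We use this bound while applying the lemma three times.

1. Some short arc $I^*$ has $\ell_{n+1}(I^*)\ge c\epsilon^{-1/2}B_n$.
2. Every short arc $I$ with $\Gamma(I)\cap I^*=\emptyset$ has $\ell_{n+2}(I)\ge c\epsilon^{-1/2}B_n$, under either alternative of the lemma. If $\Gamma(I)$ meets $I^*$, then $\operatorname{dist}(a,2y)\le2\tau$ for some $a\in I$ and $y\in I^*$. All such exceptional arcs lie in one arc $W$ of length $4h+4\tau=0.05$.
3. For every short $I$, the set $\mathbb T\setminus\Gamma(I)$ contains a short arc disjoint from $W$. So $\ell_{n+3}(I)\ge c\epsilon^{-1/2}B_n$, again under either alternative.

Thus $B_{n+3}\ge c\epsilon^{-1/2}B_n$. Iterate this, and use the Cauchy–Schwarz bound $\int_IM_H\ge B_H^2/h$.

**Part (b).** Fix $s$ and put $\psi(a)=\big(\tau-\rho(a,F(s,a,\xi))\big)_+$. Then $\mathbb E\psi(a)\le\epsilon$ and $|\psi'|\le|\partial_aF|+\frac12$. By (3), $\max\psi=\tau$. Also $\min\psi^{3/2}\le\tau^{1/2}\int\psi$. Hence
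$$\tau^{3/2}-\tau^{1/2}\int\psi\ \le\ \frac32\int\psi^{1/2}|\psi'| .$$
Taking expectations and applying Cauchy–Schwarz gives
$$\tau^{3/2}-\tau^{1/2}\epsilon\ \le\ \frac32\sqrt\epsilon\,\Big[\Big(\int\mathbb E|\partial_aF|^2\,da\Big)^{1/2}+\frac12\Big].$$
So $\mathcal E\ge c/\epsilon$ for small $\epsilon$. Now apply Lemma 1 with the feedback laws of Lemma 2(1), which give admissible tasks.

**Part (c).** Embed $\mathcal X=\mathcal S\times\mathcal A$ in some $\mathbb R^D$ in the standard way. Its distance is then comparable to the Euclidean one. Let $\eta\le1/32$, and let $n$ be the smallest integer with $2^{-n}\le\eta$.

Shift the dyadic grids of side $2^{-j}$, $0\le j\le n$, by one uniform vector $b\in[0,1)^D$. The cubes that meet $\mathcal X$ form a tree, once we add a root above level 0. Fix a finite $\eta$-net of $\mathcal X$. Assign to each cube $Q$ a net point $x_Q$ nearest to its center, and assign any net point to the root.

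Given $b$, sample $Y_Q\sim P_{x_Q}$ down the tree, coupling each child optimally with its parent. Let $\Delta_Q$ be the displacement from the parent's sample to $Y_Q$, taking a shortest one on a torus. At level $j$, its conditional $L^2$ norm is at most $CL2^{-j}$.

Put $\eta_j=\eta2^{j/2}\le1/4$. For a level-$j$ cube, choose a smooth cutoff $\chi_Q$ with values in $[0,1]$ and compact support in the interior of $Q$. Require that $\chi_Q=1$ outside the boundary layer of width $\eta_j2^{-j}$, and that $|\nabla\chi_Q|\le C2^j/\eta_j$. If $Q_0\supset\dots\supset Q_n$ are the cubes containing $x$, set
$$F(x)=Y_{\rm root}+\sum_{j=0}^n\chi_{Q_0}(x)\cdots\chi_{Q_j}(x)\,\Delta_{Q_j}.$$
This map is smooth. For convex $\mathcal S$ it is a convex combination of points of $\mathcal S$. For a torus the sum is taken modulo $\mathbb Z^d$.

Fix $x$, and let $E_j$ be the event that $x$ lies in the boundary layer at level $j$. This event depends only on $b$ and has probability at most $2D\eta_j$. Given $b$, the tail $T_j=\sum_{i\ge j}|\Delta_{Q_i}|$ has $L^2$ norm at most $CL2^{-j}$. Therefore
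$$\mathbb E\operatorname{dist}(F(x),Y_{Q_n})\le\sum_j\mathbb E[\mathbf 1_{E_j}T_j]\le CL\sum_j\eta_j2^{-j}\le CL\eta,$$
$$\|DF(x)\|_{L^2}\le\sum_j\frac{C2^j}{\eta_j}\,\|\mathbf 1_{E_j}T_j\|_{L^2}\le CL\sum_j\eta_j^{-1/2}\le CL\eta^{-1/2}.$$
The law of $Y_{Q_n}$ is within $CL\eta$ of $P_x$ in $W_1$. Take $\eta=\epsilon/(C'L)$ with $C'$ large enough. ∎

### A.4 Proof of Theorem 4

The upper bound is a matrix computation. The lower bound uses noise that is almost orthogonal to the action.

**Part (a).** Exactness follows by differentiating under the expectation. Fix $x$ and $v$, and let dots denote derivatives along $v$. Let the symmetric matrix $B$ solve $B\Sigma+\Sigma B=\dot\Sigma$, and put
$$u(y)=\langle\dot\mu,y-\mu\rangle+\tfrac12\langle y-\mu,B(y-\mu)\rangle,$$
with all coefficients frozen at $x$. Then
$$D(Pu)(x)v=|\dot\mu|^2+\operatorname{tr}(B\Sigma B)=\|\nabla u\|^2_{L^2(P_x)}.$$
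Inequality (5) also holds for quadratic $u$, since the expected Taylor remainder is $O(W_2^2)$. Hence $|\dot\mu|^2+\operatorname{tr}(B\Sigma B)\le L^2\|v\|^2$.

In a basis where $\Sigma=\operatorname{diag}(\sigma_i^2)$,
$$\mathbb E|DF\,v|^2=|\dot\mu|^2+\sum_{i,j}\frac{\dot\Sigma_{ij}^2}{(\sigma_i+\sigma_j)^2}\le|\dot\mu|^2+\sum_{i,j}\frac{\dot\Sigma_{ij}^2}{\sigma_i^2+\sigma_j^2}=|\dot\mu|^2+2\operatorname{tr}(B\Sigma B).$$
This is at most $2L^2\|v\|^2$.

**Part (b).** Choose $m\ge2$ with $2L_0^2\,m/(m+1)>1$. For $a\in\mathbb S^m$, put
$$P^0_a=\mathcal N\big(0,\,L_0^2(I-aa^\top)\big),\qquad P_{s,a}=\mathcal N\big(0,\,L_0^2(I-aa^\top)+\sigma^2I\big).$$
The planar rotation taking $a$ to $a'$ couples $P^0_a$ and $P^0_{a'}$ at root-mean-square distance $L_0|a-a'|$. Adding common isotropic noise shows that $L\le L_0$.

A single model with prediction error at most $\epsilon_0$ is within $\epsilon'=\epsilon_0+\sigma\sqrt{m+1}$ of $P^0_a$ in $W_1$. Fix $s$, and let $X(a)$ be the projection of $F(s,a,\xi)$ on the centered ball of radius $R$. Projection does not increase derivatives.

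Let $e_R=\mathbb E\min(|Y|,R)^2$ for $Y\sim P^0_a$, so that $e_R\to mL_0^2$ as $R\to\infty$. The function $\min(|y|,R)^2$ is $2R$-Lipschitz. The function $|\langle y,a\rangle|$ is 1-Lipschitz and vanishes on the support of $P^0_a$. Hence
$$\mathbb E|X(a)|^2\ge e_R-2R\epsilon',\qquad \mathbb E\langle X(a),a\rangle^2\le R\epsilon'.$$
Lemma 4 now gives
$$m\,\mathcal E\ \ge\ 2e_R-4R\epsilon'-4\sqrt{m+1}\,R\sqrt{R\epsilon'} .$$

Take $R$ large, and then $\sigma$ and $\epsilon_0$ small. The lower bound on $\mathcal E$ comes arbitrarily close to $2L_0^2$. By Lemma 2(2), we can arrange $K^2\mathcal E\ge\Lambda>1$ with admissible tasks. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 5

We show that nonzero curvature $\Omega$ gives the separation, and then that it is generic.

By (4), exact sampling with $G_s=0$ and $G_a=(w_1,\dots,w_m)$ is an exact pair with $\mathcal E=\mathcal E_*$. Suppose $\Omega\not\equiv0$, so that $\mathcal E_*>0$. Lemmas 1, 2(3) and 5 give the conclusion whenever
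$$\frac1{\mathcal E_*+c_0}<K^2<\frac1{\mathcal E_*}.$$

The condition $\Omega\not\equiv0$ is open by elliptic regularity. To prove density, we first find one example. Let $q_1=\cos2\pi y_1$ and $q_2=\cos2\pi(y_1+y_2)$. For small $\eta>0$, put
$$p^*=1-\eta\sin(2\pi a_1)\,\Delta q_1-\eta\sin(2\pi a_2)\,\Delta q_2 .$$
At $a=0$ we have $w_j=2\pi\eta\nabla q_j$ for $j=1,2$. Both $\partial_1w_2-\partial_2w_1$ and $(w_1\cdot\nabla)w_2+(w_2\cdot\nabla)w_1$ are gradients in $y$. So, up to a gradient, $\Omega$ equals $2(w_1\cdot\nabla)w_2$. This is a nonzero multiple of
$$\sin(2\pi y_1)\cos\big(2\pi(y_1+y_2)\big)\,(1,1,0,\dots,0),$$
whose curl is not identically zero. Thus $\Omega\ne0$ at some point $(0,y^*)$.

For any $p$, consider $p_t=(1-t)p+tp^*$ with $t\in[0,1]$. The operator in (4) is affine in $t$ and invertible between mean-zero Hölder spaces. By Neumann series, applied to (4) and its $a$-derivatives, $\Omega_t(0,y^*)$ is real analytic on $[0,1]$. It is nonzero at $t=1$, so it has finitely many zeros. Hence $p_t$ has nonzero curvature for all sufficiently small $t>0$. ∎

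### A.6 Proof of the Useful Lemmas

*Proof of Lemma 1.* The first step gives $\mathbb E|\dot s_1|^2\ge\mathcal E$. For $t\ge1$, condition on $s_t,\dot s_t,a_t$ and $\xi_t$. The action derivative $\dot a_t$ has mean zero and covariance $K^2|\dot s_t|^2I_m/m$. So the conditional mean of $|\dot s_{t+1}|^2$ is
$$|G_s\dot s_t|^2+K^2|\dot s_t|^2\,|G_a|_F^2/m .$$
Given $(s_t,\dot s_t)$, the action is uniform and $\xi_t$ is independent of it. Hence $\mathbb E|\dot s_{t+1}|^2\ge K^2\mathcal E\,\mathbb E|\dot s_t|^2$. Averaging over the reward gives $\mathbb E\hat g^2=\mathbb E|\dot s_H|^2/N$. Under the additional hypothesis, each inequality is an equality. ∎

*Proof of Lemma 2.* For (1), take $\pi(s)=\pm s+b$ with an independent uniform sign and shift.

For (3), take independent uniform indices $i,j$ and uniform shifts $b\in\mathbb T^m$, $b'\in\mathbb T$. With $\mathbf e_j$ the $j$-th basis vector, put
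$$\pi(s)=b+\frac{K\sqrt{2d}}{2\pi}\,\sin\big(2\pi(s_i+b')\big)\,\mathbf e_j .$$
Then $\pi(s)$ is uniform and independent of $(i,j,b')$, and averaging over these gives the required mean and covariance.

For (2), choose a smooth periodic function $z$ with $|z|\le\eta$, $|z'|\le1$, and mean of $z'^2$ at least $1-\eta$. Let $q(s)$ be the normalization of $(z(s_1),\dots,z(s_m),1)$. On the relevant range, the derivative of $y\mapsto(y,1)/|(y,1)|$ has singular values between $(1+m\eta^2)^{-1}$ and 1. In particular, $q$ is 1-Lipschitz.

Put $\pi(s)=O\,q(\Pi s+b)$. Here $O$ is a Haar orthogonal matrix, $\Pi$ is a uniform signed permutation, $b$ is uniform on a period cell, and all three are independent. Averaging over $O$ makes the action uniform and its derivative isotropic. Averaging over $\Pi$ and $b$ gives $\mathbb E|D\pi\,v|^2=K^2|v|^2$, where
$$\frac{1-\eta}{(1+m\eta^2)^2}\cdot\frac m{m+1}\ \le\ K^2\ \le\ \frac m{m+1}. \qquad∎$$

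*Proof of Lemma 3.* For events $E_a$ of probability at most $\kappa$, Cauchy–Schwarz gives
$$\ell^+(I)\ge\kappa^{-1/2}\,\mathbb E\int_I\mathbf 1_{E_a}\,|f'(a)|\sqrt{M(f(a))}\,da. \tag{6}$$
By change of variables, the integral of $|f'|\sqrt{M(f)}$ over an arc $I'$ is at least $\ell(f(I'))$.

Call a short arc $I$ *active* if, with probability at least $h/8$, $\rho(a,f(a))=0$ for some $a\in I$. Cover the circle by $1/h=400$ short arcs. By (3), one of them is active.

*Suppose $I$ is active.* The event $E_a=\{\rho(a,f(a))<\tau/2\}$ has probability at most $2\epsilon/\tau\le h/16$. So, with probability at least $h/16$, the function $\rho(a,f(a))$ vanishes somewhere on $I$ and is at least $\tau/2$ at the left endpoint.

In that case there is a subarc $I'$ on which it passes between $\tau/2$ and 0 while staying below $\tau/2$ in the interior. The values of $f$ at the ends of $I'$ are at distance at least $\tau/2-h/2\ge h$. Thus $f(I')$ contains a short arc, and (6) gives
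$$\ell^+(I)\ge(2\epsilon/\tau)^{-1/2}\,(h/16)\,B .$$

*Suppose $I$ is not active.* Choose a continuous branch of $a/2$ on $I$, and fix $y\notin\Gamma(I)$. Let $A(a)$ be the positively oriented arc from $a/2$ to $y$. As $a$ crosses $I$, the point $y-a/2$ moves a distance $h/2$ inside the support of $Z$. So $P_a(A(a))$ changes by at least $h/2$.

The density of $P_a$ is at most 2. Approximating indicators by $\epsilon^{-1/2}$-Lipschitz functions therefore gives
$$\big|\Pr(f(a)\in A(a))-P_a(A(a))\big|\le C\sqrt\epsilon .$$
For small $\epsilon$, the indicator of $f(a)\in A(a)$ differs at the two ends of $I$ with probability at least $h/4$. By continuity, $f(a)$ then equals $a/2$ or $y$ somewhere on $I$. Since $I$ is not active, $\Pr(y\in f(I))\ge h/8$. Now (6) with $\kappa=1$ gives
$$\ell^+(I)\ge\mathbb E\,\ell(f(I))\ge(h/8)\,\ell(\mathbb T\setminus\Gamma(I)). \qquad∎$$

*Proof of Lemma 4.* All norms are in $L^2(\mathbb S^m)$. Split $X=X_0+X_1+X_2$ into spherical harmonics of degree 0, degree 1, and degree at least 2. The Laplace eigenvalues give
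$$\|DX\|^2\ge m\|X_1\|^2+2(m+1)\|X_2\|^2. \tag{7}$$

The field $Y(a)=X_0-(m+1)\langle X_0,a\rangle a$ is even, quadratic and has mean zero, so it is of pure degree 2. Its squared norm is $m|X_0|^2$. Therefore
$$\sqrt m\,|X_0|\,\|X_2\|\ \ge\ \langle X,Y\rangle_{L^2}\ \ge\ |X_0|^2-\sqrt{m+1}\,\beta\,|X_0| .$$
It follows that $m\|X_2\|^2\ge|X_0|^2-2\sqrt{m+1}\,\beta|X_0|$. Substitute this in (7), and use $m\ge2$ and $|X_0|\le\|X\|$. ∎

*Proof of Lemma 5.* Fix $s$ and write $f(a)=F(s,a,\xi)$. Put $e_j=\partial_jf-w_j(a,f)$ and $\kappa=\mathbb E\int|e|^2\,da$, where $|e|^2=\sum_j|e_j|^2$.

The derivative of the periodic function $a\mapsto u_j(a,f(a))$ integrates to zero. Hence
$$\int|\partial_jf|^2\,da=\int|e_j|^2\,da-\int\big(2\partial_ju_j+|w_j|^2\big)(a,f(a))\,da .$$
The last integrand is Lipschitz in its second argument. In expectation, we may therefore replace the law of $f(a)$ by $p(a,\cdot)$ at a cost of $C\epsilon_0$. By (4), $-\iint(\partial_ju_j)\,p=\iint|w_j|^2p$. Summing over $j$ gives
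$$\mathbb E\int|Df|_F^2\ \ge\ m\mathcal E_*+\kappa-C\epsilon_0. \tag{8}$$

To bound $\kappa$ below, consider the vector-valued form $\theta=dy-\sum_jw_j\,da_j$ on $\mathbb T^m\times\mathbb T^d$, and the 1-form $\alpha=\langle\Omega,\theta\rangle$. Expand $d\alpha$ in the coframe $(da,\theta)$. All coefficients are bounded, and the coefficient of $da_1\wedge da_2$ is $-|\Omega|^2$.

Pull $d\alpha$ back by the graph of $f$ to a two-dimensional torus on which $a_3,\dots,a_m$ are fixed. There $\theta$ becomes $e_1\,da_1+e_2\,da_2$. The integral of the pullback vanishes by Stokes' theorem, which extends to $C^1$ maps by approximation. Integrating over the remaining coordinates gives
$$\int|\Omega(a,f(a))|^2\,da\le C\int\big(|e|+|e|^2\big)\,da .$$
Taking expectations yields
$$\iint|\Omega|^2p-C\epsilon_0\le C(\sqrt\kappa+\kappa).$$
For small $\epsilon_0$, this bounds $\kappa$ below by a positive constant depending only on $p$. Decrease $\epsilon_0$ further if necessary and apply (8). ∎
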